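# Minimax and Adaptive Estimation of the Derivatives of a Density on Sobolev–Laguerre Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation in $\mathbb L^2(\mathbb R^+)$ of the $d$th derivative of a density $f$ from $n$ i.i.d. observations. Comte, Duval and Sacko proved an oracle inequality for Laguerre projection estimators when $f$ vanishes to order $d$ at the origin. We build an estimator whose dimension is selected separately on each dyadic interval, and prove a stronger oracle inequality which only requires $f^{(d)}\in\mathbb L^2$. We then determine the minimax rate on Sobolev–Laguerre balls, for every real regularity $s>d$ and every integer order of vanishing $r\ge0$. For $r=d$, the classical rate $n^{-2(s-d)/(2s+1)}$ is attainable uniformly if and only if $s>2d(d+1)$, and even then projection estimators miss it by a power of $n$. The new estimator attains the minimax rate without knowing $s$ or $r$, except in one zone where it loses a logarithmic factor that no adaptive estimator can avoid.

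Keywords: density derivatives, Laguerre basis, boundary effect, oracle inequality, minimax rate, adaptation

## 1. INTRODUCTION

### 1.1. Motivation and Results

We observe independent nonnegative variables $X_1,\dots,X_n$ with density $f$, and wish to recover $g=f^{(d)}$ for an integer $d\ge1$. Such derivatives enter mode estimation, score functions and bandwidth selection. For durations and other positive data, they have to be estimated up to the endpoint of the support.

Kernel estimators of derivatives go back to [3]. Without an endpoint, the squared $\mathbb L^2$-risk at regularity $s$ is of order $n^{-2(s-d)/(2s+1)}$; see [11] for periodic classes and [14] for adaptation on Nikol'skii classes. On the half-line, gamma kernels are used in [10]. Laguerre expansions, together with the Sobolev–Laguerre spaces of [4], are used for densities in [2, 8] and for the derivative of a regression function in [9].

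Our starting point is the Laguerre case of the main theorem of Comte, Duval and Sacko [7, Theorem 2.2]. They assume that $f,\dots,f^{(d-1)}$ are bounded and vanish at $0$, and that $\sup_x f(x)/x^d<\infty$. They show that a penalized projection estimator has risk at most

$$C\inf_m\Big\{\|g-\Pi_mg\|^2+\frac{m^{d+1/2}}n\Big\},\qquad m\ge d,\quad m^{d+1/2}\le n/\log^3n,\tag{1}$$

where $\Pi_m$ is the projection on the first $m$ Laguerre functions. They deduce the rate $n^{-2(s-d)/(2s+1)}$ for $f$ in a smooth subset $\widetilde W^s_L(D)$ of the Sobolev–Laguerre ball. For $d=1$ and $f(0)\ne0$, they obtain the slower rate $n^{-(s-2)/s}$.

The first of these rates holds for each fixed $f$, but it turns out not to be uniform. Near the origin, one derivative costs two units of Sobolev–Laguerre regularity instead of one. The minimax problem on these balls thus remained open. Our contributions are the following.

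(1) We prove a local oracle inequality with no boundary, moment or boundedness condition (Theorem 2.1). It implies (1) under the assumptions of [7]. It also gives the rate $n^{-2(s-d)/(2s+1)}$ for every density of $\widetilde W^s_L(D)$, whether or not it vanishes at $0$ (Theorem 3.1).

(2) We find the minimax rate for all $s>d$ and all integer orders of vanishing, together with the cost of adaptation. One estimator attains all the adaptive rates (Theorems 2.2–2.4).

(3) We show that the gain over projection estimators is a power of $n$, however their dimension is chosen (Proposition 3.1).

Several ingredients come from earlier work. Localized Laguerre kernels are studied in [13]. The selection rule is of Goldenshluger–Lepski type [12], local selection goes back to [15], and an empirical variance already appears in the penalty of [7]. Elbows caused by a single point are known in other inverse problems [1, 16]. Solodky and Volynets [17] use a graded grid and test functions concentrated near $0$ to recover derivatives on Sobolev–Laguerre classes; their noise is deterministic and their loss is a weighted uniform norm.

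Section 2 contains the estimator and the main results, and Section 3 the comparison with [7]. Proofs are in Section 4 and the appendices. All the phenomena studied here are due to the endpoint, so we do not revisit the Hermite case.

### 1.2. Notation and Bases

The norm and scalar product of $\mathbb L^2(\mathbb R^+)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With $L_k^{(i)}$ the generalized Laguerre polynomials [18, Section 5.1], the functions

$$p_{k,i}(x)=\Big(\frac{2^{i+1}k!}{(k+i)!}\Big)^{1/2}L_k^{(i)}(2x)e^{-x},\qquad k\ge0,$$

form an orthonormal basis of $\mathbb L^2(x^idx)$. We write $\ell_k=p_{k,0}$ and $p_k=p_{k,d}$. Recall that $|\ell_k|\le\sqrt2$ and

$$\ell_k'=-\ell_k-2\sum_{l<k}\ell_l,\qquad \mathcal L\ell_k=(2k+1)\ell_k,\quad\text{where }\mathcal Lu=-(xu')'+xu.\tag{2}$$

Let $S_m=\mathrm{Span}(\ell_0,\dots,\ell_{m-1})=\mathrm{Span}(p_0,\dots,p_{m-1})$, and let $\Pi_m$ be the orthogonal projection on $S_m$ in $\mathbb L^2(\mathbb R^+)$. Put $a_k(u)=\langle u,\ell_k\rangle$ and

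$$|u|_s^2=\sum_{k\ge0}k^sa_k(u)^2,\qquad W_L^s(D)=\{u\in\mathbb L^2(\mathbb R^+):|u|_s^2\le D\}.$$

For integer $s$, the set $\widetilde W^s_L(D)$ of [7] consists of the $u\in W_L^s(D)\cap C^s([0,\infty))$ such that $x^{k/2}u^{(j)}\in\mathbb L^2$ for $0\le j\le k\le s$.

## 2. ESTIMATION OF THE DERIVATIVES

### 2.1. Assumptions and Linear Estimators

Throughout, $n\ge3$ and we assume:

**(A)** The derivative $f^{(d-1)}$ exists and is locally absolutely continuous on $(0,\infty)$, and $g=f^{(d)}\in\mathbb L^2(\mathbb R^+)$.

To evaluate risks we also use the following condition, where $r\ge0$ is an integer. It plays no part in the construction.

**(B$_r$)** $f(x)\le B\,(x\wedge1)^r$ for all $x>0$.

The assumptions of [7, Theorem 2.2] imply (A) and (B$_d$), while (B$_0$) only says that $f$ is bounded.

Fix a $C^\infty$ function $\chi:\mathbb R^+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an integer $m\ge1$, define

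$$K_m(x,y)=y^d\sum_{k\ge0}\chi(k/m)p_k(x)p_k(y),\qquad T_mu(x)=\int_0^\infty K_m(x,y)u(y)\,dy,$$

$$G_m(x,y)=(-1)^d\partial_y^dK_m(x,y),\qquad \widehat g_m(x)=\frac1n\sum_{i=1}^nG_m(x,X_i).$$

The factor $y^d$ makes the kernel vanish at the origin, so the density no longer has to.

**Lemma 2.1.** *We have $T_mu=u$ for $u\in S_m$. Under (A), $\mathbb E\widehat g_m=T_mg$.*

### 2.2. Adaptive Estimator and Risk Bound

Let $J=\lceil\log_2n\rceil$, $\mathcal M_n=\{1,2,4,\dots,2^J\}$ and $h_j=2^{-j}$. We split $\mathbb R^+$ into

$$I_0=(1/2,\infty),\qquad I_j=(h_j/2,h_j]\quad(1\le j<J),\qquad I_J=[0,h_J],$$

and write $\|\cdot\|_j$, $\langle\cdot,\cdot\rangle_j$ for the norm and scalar product of $\mathbb L^2(I_j)$. With $Z_i=G_m(\cdot,X_i)$, set

$$\widehat V_{j,m}=\frac1n\sum_{i=1}^n\|Z_i\|_j^2,\qquad \widehat v_{j,m}=\sup_{\|u\|_j=1}\frac1n\sum_{i=1}^n\langle Z_i,u\rangle_j^2,\qquad b_{j,m}=\sup_{y\ge0}\|G_m(\cdot,y)\|_j .$$

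The first two quantities are the trace and the largest eigenvalue of a matrix of size $2m$. With $t_m=(4d+4)\log(2m)$, the penalty is

$$\widehat{\mathrm{pen}}_j(m)=75\Big(\frac{\widehat V_{j,m}}n+\frac{t_m\widehat v_{j,m}}n+\frac{t_m^2b_{j,m}^2}{n^2}\Big).$$

Let $\widehat\sigma_j(m)=\widehat{\mathrm{pen}}_j(m)^{1/2}$, and let $\widehat m_j$ be the smallest minimizer over $\mathcal M_n$ of

$$\mathrm{Crit}_j(m)=\max_{m'\in\mathcal M_n,\,m'\ge m}\big(\|\widehat g_{m'}-\widehat g_m\|_j-\widehat\sigma_j(m')\big)_++\widehat\sigma_j(m).$$

Our estimator is

$$\widehat g=\sum_{j=0}^J\widehat g_{\widehat m_j}\mathbf 1_{I_j}.$$

Define $\mathrm{pen}_j(m)$ like $\widehat{\mathrm{pen}}_j(m)$, with $V_{j,m}=\mathbb E\|Z_1\|_j^2$ and $v_{j,m}=\sup_{\|u\|_j=1}\mathbb E\langle Z_1,u\rangle_j^2$ in place of their empirical versions. Let $\beta_j(m)=\sup_{m'\ge m}\|T_{m'}g-g\|_j$.

**Theorem 2.1.** *For every density satisfying (A),*

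$$\mathbb E\|\widehat g-g\|^2\le150\sum_{j=0}^J\min_{m\in\mathcal M_n}\big\{\beta_j(m)^2+\mathrm{pen}_j(m)\big\}+\frac Cn,\tag{3}$$

*where $C$ depends only on $d$ and $\chi$.*

Using the same $m$ on all the intervals gives a global inequality.

**Corollary 2.1.** *Assume (A) and (B$_r$) with $0\le r\le d$. Put $\Gamma_d(m)=m^{d+1/2}$, and $\Gamma_r(m)=m^{2d-r}\log(2m)$ for $r<d$. Then, with $C$ depending only on $d,\chi,B$,*

$$\mathbb E\|\widehat g-g\|^2\le C\min_{1\le m\le n}\Big\{\|g-\Pi_mg\|^2+\frac{\Gamma_r(m)}n+\frac{m^{2d+1}\log^2(2m)}{n^2}\Big\}.$$

For $r=d$ and $m^{d+1/2}\le n/\log^3n$, the third term is dominated by the second. We thus recover (1), up to the value of the constant. The freedom to let $m$ vary with $j$ in (3) is what gives the better rates below.

### 2.3. Regularity Classes and Rates of Convergence

For a real $s>d$ and an integer $r\ge0$, let $\mathcal F_{s,r}=\mathcal F_{s,r}(D,B)$ be the set of densities in $W_L^s(D)$ that satisfy (A) and (B$_r$). We define an interior exponent and a boundary exponent:

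$$\alpha_0=\frac{2(s-d)}{2s+1},\qquad
\alpha_1=\begin{cases}\dfrac{s-2d}{s-r}&\text{if }s\ge2r+1,\\[3mm]\dfrac{2\{(2r+1)(s-d)-ds\}}{(2r+1)(s+1)}&\text{if }s<2r+1.\end{cases}$$

As shown in Section 4.3, $\alpha_1-\alpha_0$ has the sign of

$$\Delta=(2r+1)(s-d)-d(2s+1).$$

Set

$$\varphi_n=\begin{cases}n^{-\alpha_0}&\text{if }\Delta>0,\\(\log n/n)^{\alpha_0}&\text{if }\Delta=0,\\n^{-\alpha_1}&\text{if }\Delta<0,\end{cases}\qquad
\varphi_n^{\rm ad}=\begin{cases}(\log n/n)^{\alpha_1}&\text{if }\Delta<0\text{ and }s\ge2r+1,\\\varphi_n&\text{otherwise.}\end{cases}$$

**Theorem 2.2.** *Let $s>d$ and $r\ge0$ be such that $\alpha_1>0$. For $n$ large enough,*

$$\sup_{f\in\mathcal F_{s,r}}\mathbb E\|\widehat g-g\|^2\le C\varphi_n^{\rm ad}.$$

*Moreover, there are deterministic $m_j$, depending on $n,d,s,r$, such that $\sum_j\widehat g_{m_j}\mathbf 1_{I_j}$ has maximal risk at most $C\varphi_n$ on $\mathcal F_{s,r}$. The constant $C$ depends only on $d,\chi,s,r,D,B$.*

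### 2.4. Lower Bounds

Let $f_0(x)=x^re^{-x}/r!$. This density belongs to $S_{r+1}$ and satisfies $f_0(x)\le(x\wedge1)^r$. In all lower bounds we assume $B\ge2$ and $D>|f_0|_s^2$, so that $f_0$ can be perturbed within the class.

**Theorem 2.3.** *For all $s>d$ and $r\ge0$, there is $c>0$ such that, for $n$ large enough,*

$$\inf_{\widetilde g}\sup_{f\in\mathcal F_{s,r}}\mathbb E\|\widetilde g-g\|^2\ge c\,\varphi_n,$$

*where the infimum is over all estimators.*

Hence $\varphi_n$ is the minimax rate when $\alpha_1>0$, and no estimator is uniformly consistent when $\alpha_1\le0$. The next result shows that $\varphi_n^{\rm ad}$ cannot be improved either.

**Theorem 2.4.** *Let $s\ge2r+1$, $\Delta<0$ and $\alpha_1>0$. Let $\widetilde g_n$ be estimators whose risk at $f_0$ is $O(n^{-\alpha_1-\varepsilon})$ for some $\varepsilon>0$. Then there is $c>0$ such that, for $n$ large enough,*

$$\sup_{f\in\mathcal F_{s,r}}\mathbb E\|\widetilde g_n-g\|^2\ge c\,(\log n/n)^{\alpha_1}.$$

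In this zone $\alpha_1<\alpha_0<1$, so $r<2d$ and both exponents increase strictly with $s$. The hypothesis therefore holds for any estimator that is minimax, even up to logarithms, on a class $\mathcal F_{s',r}$ containing $f_0$ with $s'>s$.

**Remark 1.** For $r=d$, the setting of [7], we have $\Delta=s-2d(d+1)$. The classical rate is thus attainable uniformly exactly when $s>2d(d+1)$, and $\widehat g$ then attains it. For $r<d$, we always have $\Delta<0$. Uniform consistency then requires $s>2d$, and the minimax rate is $n^{-(s-2d)/(s-r)}$. In particular, the nonadaptive rate $n^{-(s-2)/s}$ of [7, Proposition 3.1] is minimax for $d=1$, $r=0$.

## 3. FURTHER QUESTIONS

### 3.1. Comparison with Projection Estimators

The estimators of [7] are

$$\widehat f_{m,(d)}=\frac{(-1)^d}n\sum_{i=1}^n\sum_{k<m}\ell_k^{(d)}(X_i)\,\ell_k.$$

The following bound applies to every choice of $m$, data-driven or not.

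**Proposition 3.1.** *Let $r=d$ and $s\ge2d+1$. There is $c>0$ such that, for $n$ large enough,*

$$\sup_{f\in\mathcal F_{s,d}}\mathbb E\Big[\inf_{m\ge1}\|\widehat f_{m,(d)}-g\|^2\Big]\ge c\,n^{-\frac{2(s-2d)}{2s-2d+1}}.$$

This exponent is strictly smaller than both $\alpha_0$ and $\alpha_1$. Table 1 gives some values.

**Table 1.** Exponents of $1/n$ for $d=1$

| $s$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Classical exponent $\alpha_0$ | 2/5 | 4/7 | 2/3 | 8/11 |
| Minimax, $r=1$ | 2/9 | 1/2 | 2/3, with a logarithm | 8/11 |
| Projection estimators, $r=1$, at most | 2/9 | 2/5 | 4/7 | 2/3 |
| Minimax, $r=0$ | no consistency | 1/3 | 1/2 | 3/5 |

**Remark 2.** All the densities in our lower bounds differ from $f_0$ by an element of $C_c^\infty(0,\infty)$. For integer $s$ they belong to $\widetilde W_L^s(D)$, and for $r=d$ they satisfy all the assumptions of [7, Theorem 2.2]. Consequently, in the Laguerre case, the constant in [7, Eq. (15)] must depend on $f$, and not only on $(s,d,D)$. The radius that [7, Lemma 2.3] provides for $f^{(d)}$ is finite for each $f$, but is not bounded in terms of $D$.

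### 3.2. Smooth Densities That Do Not Vanish at the Origin

The slow rates above come from densities with large derivatives near $0$. For a density that is smooth up to the endpoint, $\widehat g$ reaches the rate familiar from boundary-corrected kernels, without any change in its definition.

**Theorem 3.1.** *Let $s>d$ be an integer. Let $f\in\mathcal F_{s,0}(D,B)$ be of class $C^s$ on $[0,1]$, with derivatives up to order $s$ bounded by $B$ there. Then, for $n$ large enough,*

$$\mathbb E\|\widehat g-g\|^2\le C(d,\chi,s,D,B)\,n^{-2(s-d)/(2s+1)}.$$

Every density of $\widetilde W_L^s(D)$ satisfies these assumptions for some $B$; it is bounded because $f,f'\in\mathbb L^2$. So the rate obtained in [7] for each such $f$ holds with no vanishing condition. For $d=1$ and $f(0)>0$, it replaces the rate $n^{-(s-2)/s}$ of [7, Section 3.4].

## 4. PROOFS

Constants $C,c>0$ may change from line to line. They depend on $d$, $\chi$ and the fixed parameters of the statement being proved, but not on $n,m,j$ or $f$. We write $a\asymp b$ when $ca\le b\le Ca$. Put

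$$\delta_m(x)=\frac{\sqrt{1+mx}}m,\qquad\omega=\omega_m(x,y)=1+\sqrt m\,|\sqrt x-\sqrt y|.$$

The resolution $\delta_m(x)$ increases with $x$ and decreases with $m$. The map $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, and $m|x-y|\le(\omega-1)(2\sqrt{mx}+\omega-1)$. Therefore

$$\delta_m(y)\le\omega\,\delta_m(x),\qquad1+|x-y|/\delta_m(x)\le\omega^2.\tag{4}$$

Let $\mathsf M$ be the Hardy–Littlewood maximal operator, which is bounded on $\mathbb L^2$. By (4),

$$\int\omega^{-4}dy\le2\delta_m(x),\qquad\int\omega^{-4}|u(y)|\,dy\le C\delta_m(x)\,\mathsf Mu(x).\tag{5}$$

Both (4) and (5) also hold with $x$ and $y$ exchanged. Since $y\le m\delta_m(y)^2$, condition (B$_r$) and (4) give

$$f(y)\le B(x+1/m)^r\omega^{2r}\qquad\text{for all }x,y>0.\tag{6}$$

The next three lemmas are proved in Appendix A.

**Lemma 4.1.** *For all integers $i,N\ge0$, we have $|\partial_y^iK_m(x,y)|\le C_{i,N}\,\delta_m(y)^{-1-i}\omega^{-N}$. The same bound holds with $\delta_m(x)$ in place of $\delta_m(y)$. In particular, $\sup_m|T_mu|\le C\,\mathsf Mu$.*

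**Lemma 4.2.** *Assume (A).*

*(i) If $m_j\ge m$ for all $j$ in a set $\mathcal J$, then $\sum_{j\in\mathcal J}\beta_j(m_j)^2\le C\|g-\Pi_mg\|^2$.*

*(ii) If $f\in W_L^s(D)$ with $s\ge d$, then $\int x^dg^2\le C$ and*

$$\int x^d(T_mg-g)^2\le C\sum_{k\ge m}k^da_k(f)^2.$$

*Hence $\beta_j(m)^2\le Ch_j^{-d}\sum_{k\ge m}k^da_k(f)^2$ for $j<J$.*

*(iii) If $f\in W_L^s(D)$ with $s>2d$, then $\|g-\Pi_mg\|^2\le Cm^{2d-s}$.*

**Lemma 4.3.** *Let $m\in\mathcal M_n$, $0\le j\le J$, $\delta=\delta_m(h_j)$ and $\bar h=h_j+1/m$. Then*

$$b_{j,m}^2\le C\,(1\wedge h_j/\delta)\,\delta^{-2d-1}.$$

*Under (B$_r$), we also have*

$$V_{j,m}\le C\,\bar h^rh_j\,\delta^{-2d-1},\qquad v_{j,m}\le C\,\bar h^r(1\wedge h_j/\delta)\,\delta^{-2d}.$$

Finally, for $0<\varepsilon\le1$, let $m(j,\varepsilon)$ be the least power of two such that $\delta_m(h_j)\le\varepsilon$. We have $\delta_1(h_j)>1$, $\delta_{m/2}\le2\delta_m$ and $\delta_m(h_j)^2=m^{-2}+h_j/m$. So $m=m(j,\varepsilon)$ satisfies

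$$\varepsilon/2\le\delta_m(h_j)\le\varepsilon,\qquad1/\varepsilon\le m\le4\max(1/\varepsilon,\,h_j/\varepsilon^2).\tag{7}$$

### 4.1. Proof of Theorem 2.1

Fix $j$ and drop it from the notation. Let $\xi_m=\|\widehat g_m-T_mg\|_j$ and $U=\max_{m\in\mathcal M_n}(\xi_m-\widehat\sigma(m))_+$.

For any $m,m'\in\mathcal M_n$, the definition of the criterion gives $\|\widehat g_m-\widehat g_{m'}\|_j\le\mathrm{Crit}(m)+\mathrm{Crit}(m')$. For $m'\ge m$ we have $\|\widehat g_{m'}-\widehat g_m\|_j\le\xi_{m'}+\xi_m+2\beta(m)$, so $\mathrm{Crit}(m)\le2(\beta(m)+\widehat\sigma(m)+U)$. Therefore, for every $m\in\mathcal M_n$,

$$\|\widehat g_{\widehat m}-g\|_j\le2\,\mathrm{Crit}(m)+\xi_m+\beta(m)\le5\big(\beta(m)+\widehat\sigma(m)+U\big).\tag{8}$$

Now fix $m$ too, and write $V,v,b,t$ for $V_{j,m},v_{j,m},b_{j,m},t_m$. The restrictions of the $Z_i$ to $I_j$ lie in a space of dimension at most $2m$. By (B.3), $\mathbb E\widehat v\le2v+b^2t/n$. Hence

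$$\mathbb E\,\widehat{\mathrm{pen}}(m)\le2\,\mathrm{pen}(m).\tag{9}$$

We have $\mathbb E\xi_m\le\sqrt{V/n}$ and $\sqrt{8tb\,\mathbb E\xi_m/n}\le\mathbb E\xi_m+2bt/n$. So (B.1) gives, with probability at least $1-e^{-t}$,

$$\xi_m^2\le\Big(2\sqrt{V/n}+\sqrt{2tv/n}+3bt/n\Big)^2\le15\Big(\frac Vn+\frac{tv}n+\frac{b^2t^2}{n^2}\Big).$$

Apply (B.2) to $\|Z_i\|_j^2$, and to $\langle Z_i,u\rangle_j^2$ where $u$ attains the supremum defining $v$. With probability at least $1-2e^{-t}$,

$$V\le2\widehat V+2b^2t/n,\qquad v\le2\widehat v+2b^2t/n.$$

As $t\ge1$, it follows that $\mathbb P(\xi_m>\widehat\sigma(m))\le3e^{-t}$. By (B.4), $\mathbb E\xi_m^4\le7b^4/n^2$. The Cauchy–Schwarz inequality then yields

$$\mathbb E(\xi_m-\widehat\sigma(m))_+^2\le5\,b_{j,m}^2\,(2m)^{-2d-2}/n.$$

By Lemma 4.3, $b_{j,m}^2\le Cm^{2d+2}h_j$ if $mh_j\le1$, and $b_{j,m}^2\le C(m/h_j)^{d+1/2}$ otherwise. Thus

$$\sum_jb_{j,m}^2\le Cm^{2d+1}.\tag{10}$$

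Consequently $\sum_j\mathbb EU_j^2\le Cn^{-1}\sum_{m\in\mathcal M_n}m^{-1}\le C/n$. Square (8), take expectations, use (9) and sum over $j$. This gives (3). □

### 4.2. Proof of Corollary 2.1

Rounding $m$ up to a power of two, we may assume $m\in\mathcal M_n$. Use this $m$ for every $j$ in (3). Lemma 4.2(i) bounds the bias, and (10) bounds the last part of the penalty.

By Lemma 4.3, $V_{j,m}$ and $v_{j,m}$ are at most $Cm^{2d-r}\,mh_j$ when $mh_j\le1$. When $mh_j>1$,

$$V_{j,m}\le Cm^{d+1/2}h_j^{r-d+1/2},\qquad v_{j,m}\le Cm^dh_j^{r-d}.$$

For $r<d$, both sums over $j$ are at most $Cm^{2d-r}$. For $r=d$, they are at most $Cm^{d+1/2}$ and $Cm^d\log(2m)$ respectively. In both cases $\sum_j(V_{j,m}+t_mv_{j,m})\le C\Gamma_r(m)$. □

### 4.3. The Scales of the Problem

The upper and lower bounds use the same quantities. For $\nu>1$ and $0<h\le1$, let

$$q(h)=(\nu h^{s-r})^{1/(2s+1)},\qquad w(h)=\frac h{q(h)},\qquad\mu(h)=\frac{q(h)^2}h=(\nu^2h^{-2r-1})^{1/(2s+1)}.$$

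For an effective sample size $\nu$, these will be the number of oscillations, the resolution and the dimension used on $(h/2,h]$. The corresponding risk is

$$\lambda(h):=h^{-d}\mu(h)^{d-s}=\nu^{-1}h^{r+1}w(h)^{-2d-1}=\nu^{-\alpha_0}h^{\Delta/(2s+1)}.\tag{11}$$

We define a smallest scale $h_*$, and write $q_*,w_*,\mu_*,\lambda_*$ for the values at $h_*$.

*Case I: $s\ge2r+1$.* Let $h_*=\nu^{-1/(s-r)}$. Then $q_*=1$, $\mu_*=1/h_*$ and $\lambda_*=h_*^{s-2d}$. Also $\nu h_*^{r+1}=h_*^{2r+1-s}\ge1$.

*Case II: $s<2r+1$.* Let $h_*=\nu^{-2s/((2r+1)(s+1))}$. Then $q_*=\nu h_*^{r+1}=h_*^{(s-2r-1)/(2s)}$, which is a positive power of $\nu$. Also $\mu_*=\nu^{2/(s+1)}$ and $\lambda_*=h_*^\gamma$, where $\gamma=(2r+1)(s-d)/s-d$.

In both cases $\lambda(1)=\nu^{-\alpha_0}$ and $\lambda_*=\nu^{-\alpha_1}$. By (11), $\alpha_1-\alpha_0$ has the sign of $\Delta$. Since $s>1$, and $s-r>1$ in Case I, we have $1/h_*\le\mu_*\le\nu^{1-c}$. Finally,

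$$1\le q(h)\le\nu h^{r+1}\qquad\text{for }h_*\le h\le1,\tag{12}$$

because these inequalities between powers of $h$ hold at both endpoints.

### 4.4. Proof of Theorem 2.2

Let $\nu\in\{n,\,n/\log n\}$ and $\Lambda=\max_{[h_*,1]}\lambda=\nu^{-(\alpha_0\wedge\alpha_1)}$. Call $j$ *outer* if $h_j>h_*$, and *inner* otherwise. For outer $j$, let $m_j$ be the least power of two that is at least $\mu(h_j)$. For inner $j$, let $m_j=m(j,w_*)$. By (7), all the $m_j$ are at most $4\mu_*$, so they belong to $\mathcal M_n$ for large $n$. Outer indices satisfy $j<J$.

**Bias on the outer intervals.** If $m_j\le k$, then $h_j^{-d}=\lambda(h_j)\mu(h_j)^{s-d}\le\Lambda k^{s-d}$. A sum of distinct numbers $2^{jd}$ is at most twice its largest term. So Lemma 4.2(ii) gives

$$\sum_{j\text{ outer}}\beta_j(m_j)^2\le C\sum_kk^da_k(f)^2\sum_{j\text{ outer},\,m_j\le k}h_j^{-d}\le C\Lambda\,|f|_s^2.$$

**Bias on the inner intervals.** In Case I, $\alpha_1>0$ means $s>2d$, and $m_j\ge1/h_*$ by (7). Parts (i) and (iii) of Lemma 4.2 bound $\sum_{j\text{ inner}}\beta_j(m_j)^2$ by $Ch_*^{s-2d}=C\lambda_*$.

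In Case II, $\alpha_1>0$ means $\gamma>0$. For $h\le1$, take $m=\lceil h^{-(2r+1)/s}\rceil\ge1/h$. Lemmas 2.1 and 4.1, with (5) and (6), give

$$|T_mg(x)|=\Big|\int G_m(x,y)f(y)\,dy\Big|\le Ch^r(m/h)^{d/2},\qquad h/2<x\le h.$$

With Lemma 4.2(ii), we obtain

$$\int_{h/2}^hg^2\le Ch^{2r+1}(m/h)^d+Ch^{-d}m^{d-s}\le Ch^\gamma.$$

Summing over dyadic intervals gives $\int_0^hg^2\le Ch^\gamma$. Together with $\int x^dg^2\le C$, this also shows $\|g\|\le C$.

Let $g_*=g\mathbf 1_{[0,2h_*]}$. If $j$ is inner, $x\in I_j$ and $m\ge m_j$, then $\delta_m(x)\le w_*$. By Lemma 4.1 and (4), $|K_m(x,y)|\le C_Nw_*^{N-1}|x-y|^{-N}$ for any $N\ge1$. Applying the Cauchy–Schwarz inequality on $\{y>2h_*\}$, we get, for almost every such $x$,

$$|T_mg(x)-g(x)|\le C\,\mathsf Mg_*(x)+C_Nh_*^{-1/2}q_*^{1-N}.$$

Hence $\sum_{j\text{ inner}}\beta_j(m_j)^2\le Ch_*^\gamma+C_Nq_*^{2-2N}$. This is at most $C\lambda_*$ for a large fixed $N$. In both cases we have proved

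$$\sum_j\beta_j(m_j)^2\le C\Lambda.\tag{13}$$

**Stochastic terms.** We apply Lemma 4.3. For outer $j$, (12) gives $m_jh_j\ge1$, so $\bar h\le2h_j$ and $\delta\asymp w(h_j)$. For inner $j$, (7) gives $\bar h\le2h_*$ and $\delta\asymp w_*$, and

$$\sum_{j\text{ inner}}h_j\le2h_*,\qquad\sum_{j\text{ inner}}(1\wedge h_j/w_*)\le C\log(2q_*)\le Cq_*^{1/2}.$$

On $[h_*,1]$, (11) and (12) give $h^rw^{-2d}=\nu\lambda/q$ and $w^{-2d-1}\le\nu^2\lambda/q$. Let $H=\{h_j:j\text{ outer}\}\cup\{h_*\}$, so that $|H|\le C\log n$. Then

$$\sum_jV_{j,m_j}\le C\nu\sum_{h\in H}\lambda(h),\qquad\sum_j\Big(\frac{v_{j,m_j}}\nu+\frac{b_{j,m_j}^2}{\nu^2}\Big)\le C\sum_{h\in H}\frac{\lambda(h)}{\sqrt{q(h)}}.\tag{14}$$

Put $\Theta=\nu\log n/n\in\{1,\log n\}$. Since $t_{m_j}\le C\log n$,

$$\sum_j\mathrm{pen}_j(m_j)\le C\,\frac\nu n\sum_{h\in H}\lambda(h)+C\,\Theta^2\sum_{h\in H}\frac{\lambda(h)}{\sqrt{q(h)}}.\tag{15}$$

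**Choice of $\nu$.** Take $\nu=n/\log n$ if $\Delta=0$, or if $\Delta<0$ in Case I. Take $\nu=n$ otherwise. Then $\Lambda=\varphi_n^{\rm ad}$.

The first term of (15) is at most $C\Lambda$: the sum is geometric if $\Delta\ne0$, and $\nu|H|/n\le C$ if $\Delta=0$. The second term is also at most $C\Lambda$, for the following reasons.

- In Case II, $q\ge\min(q(1),q_*)\ge\nu^c$ on $[h_*,1]$, which absorbs all logarithms.
- In Case I with $\Delta>0$, the power function $\lambda/\sqrt q$ is at most $n^{-c}\Lambda$ at $h_*$ and at $1$, hence on all of $[h_*,1]$.
- In Case I with $\Delta\le0$, we have $\Theta=1$ and $q(h)=(h/h_*)^{(s-r)/(2s+1)}$, so $\sum_Hq^{-1/2}\le C$.

Theorem 2.1 and (13) now give the first assertion.

The risk of $\sum_j\widehat g_{m_j}\mathbf 1_{I_j}$ is at most $\sum_j(\beta_j(m_j)^2+V_{j,m_j}/n)$. Take $\nu=n/\log n$ if $\Delta=0$, and $\nu=n$ otherwise. By (13) and (14), this risk is at most $C\Lambda=C\varphi_n$. □

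### 4.5. Proof of Theorem 2.3

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. Let $\nu>1$, and let $H\subset[h_*,1]$ be a singleton or a nonempty set of powers of $1/2$. For $h\in H$, divide $(h/2,h)$ into $\lfloor q(h)\rfloor$ equal intervals. By (12), their length is of order $w(h)$.

Let $\psi_{h,i}$ be $\psi$ transported affinely to the $i$th interval and multiplied by $A_h$, where

$$A_h^2=\frac{\eta^2h^{r-1}q(h)}{\nu|H|},\qquad\eta>0.$$

For signs $\theta=(\theta_{h,i})$, put $f_\theta=f_0+\sum_{h,i}\theta_{h,i}\psi_{h,i}$. The following lemma is proved in Appendix A.

**Lemma 4.4.** *There is $\eta_0>0$, independent of $\nu$ and $H$, such that for $\eta\le\eta_0$ every $f_\theta$ belongs to $\mathcal F_{s,r}$ and satisfies $f_\theta\ge f_0/2$. Moreover,*

$$\int\frac{\psi_{h,i}^2}{f_0}\le\frac{C\eta^2}{\nu|H|},\qquad\sum_i\|\psi_{h,i}^{(d)}\|^2\asymp\frac{\eta^2\lambda(h)}{|H|}.$$

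We use Assouad's argument [20, Chapter 2]. Suppose $\nu|H|\ge cn$. If $\theta$ and $\theta'$ differ only at $(h,i)$, the laws of the samples satisfy

$$\chi^2(\mathbb P_\theta,\mathbb P_{\theta'})\le(1+C\eta^2/n)^n-1\le1$$

for a small fixed $\eta$. Their total variation distance is then at most $1/2$. So, for any estimator, the two risks restricted to the interval carrying $\psi_{h,i}$ add up to at least $\|\psi_{h,i}^{(d)}\|^2$. These intervals are disjoint. Averaging over $\theta$ gives

$$\sup_{f\in\mathcal F_{s,r}}\mathbb E\|\widetilde g-g\|^2\ge\frac c{|H|}\sum_{h\in H}\lambda(h).$$

If $\Delta>0$, take $\nu=n$ and $H=\{1\}$. If $\Delta<0$, take $\nu=n$ and $H=\{h_*\}$. If $\Delta=0$, take $\nu=n/\log n$ and $H=\{h_j:h_j\ge h_*\}$; then $|H|\ge c\log n$ and $\lambda\equiv\nu^{-\alpha_0}$. In each case the bound equals $c\varphi_n$. □

### 4.6. Proof of Theorem 2.4

We follow the constrained risk argument of Brown and Low [6]. Apply Lemma 4.4 with $\nu=n/\log n$ and $H=\{h_*\}$. Since $q_*=1$, there is a single perturbation $\psi_*$. Let $f_1=f_0+\psi_*$. Then

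$$\|\psi_*^{(d)}\|^2\asymp\eta^2(\log n/n)^{\alpha_1},\qquad\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\le(1+C\eta^2/\nu)^n\le n^{C\eta^2}.$$

Choose $\eta\le\eta_0$ with $C\eta^2\le\varepsilon/2$. Let $R_0$ and $R_1$ be the risks of $\widetilde g_n$ at $f_0$ and $f_1$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\psi_*^{(d)}\|\le\mathbb E_1\|\widetilde g_n-f_1^{(d)}\|+\mathbb E_1\|\widetilde g_n-f_0^{(d)}\|\le R_1^{1/2}+(n^{\varepsilon/2}R_0)^{1/2}.$$

The last term is $o(\|\psi_*^{(d)}\|)$ by assumption. Thus $R_1\ge\|\psi_*^{(d)}\|^2/4$ for large $n$. □

### 4.7. Proof of Proposition 3.1

Let $m=\lceil n^{2/(2s-2d+1)}\rceil$. Both $m^{2d-s}$ and $m^{d+1/2}/n$ then have the announced order. Apply Lemma 4.4 with $\nu=(4m)^{s-d}$ and $H=\{h_*\}$, so that $h_*=1/(4m)$. Take $f=f_0+\psi_*$, where $\psi_*$ is the single perturbation.

Its support has length at most $1/(8m)$ and $|\ell_k|\le\sqrt2$, so

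$$\|\Pi_m\psi_*^{(d)}\|^2\le2m\Big(\int|\psi_*^{(d)}|\Big)^2\le\tfrac14\|\psi_*^{(d)}\|^2.$$

For $m>d$ we have $f_0^{(d)}\in S_m$. Hence $\|g-\Pi_mg\|^2\ge cm^{2d-s}$.

Since $f$ vanishes to order $d$ at $0$, $\mathbb E\widehat f_{m,(d)}=\Pi_mg$. Let $\xi=\|\widehat f_{m,(d)}-\Pi_mg\|$. The variance lower bound [7, Eq. (41)], applied to the fixed density $f_0$, states that $\sum_{k<m}\int(\ell_k^{(d)})^2f_0\ge cm^{d+1/2}$ for large $m$. As $f\ge f_0/2$ and $\|g\|\le C$, we get $\mathbb E\xi^2\ge cm^{d+1/2}/n$.

By (2), $|\ell_k^{(d)}|\le\sqrt2(2k+1)^d$. So (B.4) applies with $b^2=Cm^{2d+1}$. Since $m^{d+1/2}\le Cn$, it yields $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(\xi^2\ge cm^{d+1/2}/n)\ge c$.

Finally, the loss of $\widehat f_{m',(d)}$ is at least $\|g-\Pi_mg\|^2$ if $m'\le m$, and at least $\xi^2$ if $m'\ge m$. □

### 4.8. Proof of Theorem 3.1

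Let $\sigma=s-d\ge1$ and $m\ge\sigma$. For $x\le1/2$, let $Q_x(y)$ be $e^{-y}$ times the Taylor polynomial of degree $\sigma-1$ of $e^yg(y)$ at $x$. Then $Q_x\in S_m$ and $Q_x(x)=g(x)$, so

$$T_mg(x)-g(x)=T_m(g-Q_x)(x).$$

We have $|g-Q_x|(y)\le C|y-x|^\sigma$ on $[0,1]$, and $\int_1^\infty(g-Q_x)^2\le C$ by Lemma 4.2(ii). Lemma 4.1 and (4) give

$$|K_m(x,y)|\le C\delta_m(x)^{-1}\big(1+|x-y|/\delta_m(x)\big)^{-\sigma-2}.$$

Integrate directly on $[0,1]$ and use the Cauchy–Schwarz inequality on $(1,\infty)$. This gives $|T_mg(x)-g(x)|\le C\delta_m(x)^\sigma$. Hence $\beta_j(m)^2\le Ch_j\delta_m(h_j)^{2\sigma}$ for $j\ge1$. The same bound holds for $j=0$ by Lemma 4.2(ii).

Let $\varepsilon=n^{-1/(2s+1)}$ and $m_j=m(j,\varepsilon)$. By (7), $m_j\in\mathcal M_n$ and $m_j\ge\sigma$ for large $n$. Then $\sum_j\beta_j(m_j)^2\le C\varepsilon^{2\sigma}$. Lemma 4.3 with $r=0$ gives

$$\sum_j\mathrm{pen}_j(m_j)\le\frac{C}{n\varepsilon^{2d+1}}\Big(1+\varepsilon\log^2n+\frac{\log^3n}n\Big)\le C\varepsilon^{2\sigma}.$$

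Theorem 2.1 completes the proof. □

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

### A.1. Proof of Lemma 2.1

The first claim follows from the orthonormality of $(p_k)$ in $\mathbb L^2(y^ddy)$. Under (A), the functions $f,\dots,f^{(d-1)}$ are bounded near $0$ and grow at most polynomially. For $i<d$, the function $\partial_y^iK_m(x,\cdot)$ vanishes at $0$ and decays exponentially. Integrating by parts $d$ times therefore gives $T_mg(x)=\int G_m(x,y)f(y)\,dy$. □

### A.2. Proof of Lemma 4.1

Bounds for the kernel and its first derivative, in the variable $\sqrt y$, are given in [13, Theorem 3.2]. We need higher derivatives in $y$. We obtain them by the standard device of writing a smooth multiplier in terms of the heat kernel at complex times.

Extend $e^u\chi(u)$ to an element of $C_c^\infty(\mathbb R)$. Fourier inversion gives a Schwartz function $\phi$ such that $\chi(u)=\int\phi(\tau)e^{-(1+\mathrm i\tau)u}d\tau$ for $u\ge0$. With $\zeta=(1+\mathrm i\tau)/(4m)$,

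$$K_m(x,y)=\int_{\mathbb R}\phi(\tau)\,y^dE_\zeta(x,y)\,d\tau,\qquad E_\zeta(x,y)=\sum_ke^{-4k\zeta}p_k(x)p_k(y).\tag{A.1}$$

The Hille–Hardy formula [18, Theorem 5.1] and Poisson's integral for the Bessel function give

$$E_\zeta(x,y)=\frac{c_d}{(1-e^{-4\zeta})^{d+1}}\int_0^\pi\exp\Big(-\frac{P_-}2\coth\zeta-\frac{P_+}2\tanh\zeta\Big)\sin^{2d}\vartheta\,d\vartheta,$$

where $P_\pm=(\sqrt y\pm\sqrt x\cos\vartheta)^2+x\sin^2\vartheta$. The right side is an even entire function of $\sqrt y$, hence an entire function of $y$.

Put $R=1+\tau^2$. For $\zeta=a+\mathrm ib$, the real parts of $\coth\zeta$ and $\tanh\zeta$ are $\sinh2a/(\cosh2a\mp\cos2b)$. Hence

$$\mathrm{Re}\coth\zeta\ge cm/R,\qquad\mathrm{Re}\tanh\zeta\ge c/m.$$

Taking reciprocals, $|\tanh\zeta|\le CR/m$ and $|\coth\zeta|\le Cm$. Also $|1-e^{-4\zeta}|\ge c/m$.

Let $z\in\mathbb C$ with $|z-y|\le\delta_m(y)/R^2$, and let $\sqrt y+\varsigma$ be a square root of $z$ closest to $\sqrt y$. Then $|\varsigma|\max(|\varsigma|,\sqrt y)\le|z-y|$. Treating $my\le1$ and $my>1$ separately, we find $|\varsigma|\le\sqrt2/(R\sqrt m)$.

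Replacing $y$ by $z$ changes $P_\pm$ by at most $2|\varsigma|\sqrt{P_\pm}+|\varsigma|^2$. It therefore changes the exponent by at most $C(1+\sqrt{mP_-/R}+\sqrt{P_+/m})$. So the real part of the exponent at $z$ is at most $C-cmP_-/R$, with $P_-$ evaluated at $y$.

Since $mP_-\ge(\omega-1)^2+cm\sqrt{xy}\,\vartheta^2$, integration in $\vartheta$ gives

$$|E_\zeta(x,z)|\le Cm^{d+1}e^{-c(\omega-1)^2/R}\big(1+m\sqrt{xy}/R\big)^{-d-1/2}.$$

Now $|z|\le2(1+my)/m$ and

$$1+my\le1+2m\sqrt{xy}+(\omega-1)^2\le2(1+m\sqrt{xy})\,\omega^2.$$

Thus for each $N$ there is $N'$ such that

$$|z^dE_\zeta(x,z)|\le CR^{N'}\delta_m(y)^{-1}\omega^{-N}.$$

Cauchy's estimate bounds the $i$th derivative at $y$ by $CR^{N'+2i}\delta_m(y)^{-1-i}\omega^{-N}$. As $\phi$ decays rapidly, we may differentiate under the integral in (A.1), and the first bound follows. The other assertions follow from (4) and (5). □

### A.3. Proof of Lemma 4.2

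(i) Let $u=g-\Pi_mg$. For $m'\ge m$, we have $|T_{m'}g-g|=|T_{m'}u-u|\le C\,\mathsf Mu$ almost everywhere. Square and integrate over the disjoint intervals $I_j$.

(ii) The identities $(L_k^{(i)})'=-L_{k-1}^{(i+1)}$ and $L_k^{(i)}=L_k^{(i+1)}-L_{k-1}^{(i+1)}$ give

$$p_{k,i}'=-\sqrt{k/2}\;p_{k-1,i+1}-\sqrt{(k+i+1)/2}\;p_{k,i+1}.$$

So $\ell_k^{(d)}$ is a combination of the $p_l$ with $(k-d)_+\le l\le k$, with coefficients bounded by $C(k+1)^{d/2}$. It follows that $(\Pi_mf)^{(d)}$ converges in $\mathbb L^2(x^ddx)$. It also converges to $g$ in the sense of distributions on $(0,\infty)$. Therefore $g=\sum_kc_kp_k$ in $\mathbb L^2(x^ddx)$, with

$$c_k^2\le C\sum_{l=k}^{k+d}(l+1)^da_l(f)^2.$$

The claims follow, since $|a_0(f)|\le\sqrt2$, $T_mg=\sum_k\chi(k/m)c_kp_k$, and $x>h_j/2$ on $I_j$ for $j<J$.

(iii) By (2), differentiation maps $S_m$ into itself, with squared Hilbert–Schmidt norm $\sum_{k<m}(1+4k)\le2m^2$. Hence

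$$\|(\Pi_{2m}f-\Pi_mf)^{(d)}\|\le Cm^{d-s/2}.$$

Summing over $m,2m,4m,\dots$ gives $\|g-(\Pi_mf)^{(d)}\|\le Cm^{d-s/2}$. Since $(\Pi_mf)^{(d)}\in S_m$, the claim follows. □

### A.4. Proof of Lemma 4.3

For $x\in I_j$ we have $\delta_m(x)\ge\delta/\sqrt2$; when $j=J$ this uses $mh_J\le1$. By Lemma 4.1, (4) and (6), for $x\in I_j$,

$$G_m(x,y)^2\le C\delta^{-2d-1}\min\{\delta_m(y)^{-1}\omega^{-4},\ \delta^{-1}\},$$

$$G_m(x,y)^2f(y)\le C\bar h^r\delta^{-2d-1}\delta_m(x)^{-1}\omega^{-4},$$

$$|G_m(x,y)|\sqrt{f(y)}\le C\bar h^{r/2}\delta^{-d}\delta_m(y)^{-1}\omega^{-4}.$$

For $j=0$, we use $f\le B$ and $\bar h\ge1$ in place of (6).

For $j\ge1$, the length of $I_j$ is at most $h_j$. Integrating the first two inequalities with (5) gives the bounds on $b_{j,m}^2$ and $V_{j,m}$. For $j=0$, the first inequality gives $V_{0,m}\le b_{0,m}^2\le C\delta^{-2d-1}$. This suffices, because $h_0=1$ and $\delta\le\sqrt2$.

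For $u$ supported in $I_j$, the third inequality and (5) give

$$|\langle G_m(\cdot,y),u\rangle_j|\sqrt{f(y)}\le C\bar h^{r/2}\delta^{-d}\,\mathsf Mu(y).$$

Thus $v_{j,m}\le C\bar h^r\delta^{-2d}$. The bound with the factor $h_j/\delta$ follows from $v_{j,m}\le V_{j,m}$. □

### A.5. Proof of Lemma 4.4

On $(h/2,h)$ we have $f_0\ge ch^r$, while $A_h\le\eta h^r$ by (12). For small $\eta$, this gives $f_0/2\le f_\theta\le3f_0/2$. So $f_\theta$ is a density satisfying (A) and (B$_r$). The two estimates of the lemma follow from

$$A_h^2\,w(h)h^{-r}=\frac{\eta^2}{\nu|H|},\qquad A_h^2\,h\,w(h)^{-2d}=\frac{\eta^2\lambda(h)}{|H|}.$$

It remains to bound $|f_\theta|_s$. Let $u_h=\sum_i\theta_{h,i}\psi_{h,i}$ and fix an integer $N>s/2$. The operator $\mathcal L^N$ is a linear combination of terms $x^p\partial^l$ with $l\le2N$ and $l-p\le N$. For each of them,

$$|x^pu_h^{(l)}|\le CA_hh^{p-l}q(h)^l\le CA_h\mu(h)^N.$$

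Since $u_h\in C_c^\infty(0,\infty)$, (2) gives $a_k(\mathcal L^Nu_h)=(2k+1)^Na_k(u_h)$. With $y_{k,h}=k/\mu(h)$, Parseval's identity yields

$$\sum_k(1+y_{k,h}^{2N})\,a_k(u_h)^2\le CA_h^2h.$$

The sequence $\mu(2^{-j})$ is geometric with ratio $2^{(2r+1)/(2s+1)}$. So $\sum_{h\in H}y_{k,h}^s/(1+y_{k,h}^{2N})\le C$, uniformly in $k$, $\nu$ and $H$. The Cauchy–Schwarz inequality in $h$ now gives

$$\Big|\sum_hu_h\Big|_s^2\le C\sum_h\mu(h)^s\sum_k(1+y_{k,h}^{2N})\,a_k(u_h)^2\le C\sum_hA_h^2h\,\mu(h)^s=C\eta^2.$$

Hence $|f_\theta|_s\le|f_0|_s+C\eta\le\sqrt D$ for small $\eta$. □

## APPENDIX B. SOME INEQUALITIES

Let $Z_1,\dots,Z_n$ be i.i.d. in a Euclidean space of dimension $N$, with $\|Z_i\|\le b$. Put $\xi=\|n^{-1}\sum_iZ_i-\mathbb EZ_1\|$ and $v=\sup_{\|u\|=1}\mathbb E\langle Z_1,u\rangle^2$. Let $\widehat v$ be the empirical version of $v$, and let $t>0$.

*Bousquet's form of Talagrand's inequality* [5]. With probability at least $1-e^{-t}$,

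$$\xi\le\mathbb E\xi+\sqrt{2t(v+4b\,\mathbb E\xi)/n}+2bt/(3n).\tag{B.1}$$

*Lower deviations.* Let $Y_i$ be i.i.d. in $[0,b^2]$, with empirical mean $\overline Y$. Chernoff's method and $e^{-u}\le1-u+u^2/2$ for $u\ge0$ show that, with probability at least $1-e^{-t}$, $\overline Y\ge\mathbb EY_1-\sqrt{2b^2t\,\mathbb EY_1/n}$. On this event,

$$\mathbb EY_1\le2\overline Y+2b^2t/n.\tag{B.2}$$

*Matrix Chernoff inequality* [19, Theorem 5.1.1].

$$\mathbb E\widehat v\le(e-1)v+b^2\log(N)/n.\tag{B.3}$$

*Fourth moment.* Expanding the fourth power and using independence,

$$\mathbb E\xi^4\le3(\mathbb E\xi^2)^2+4b^2\,\mathbb E\xi^2/n^2\le7b^4/n^2.\tag{B.4}$$
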